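# A central limit theorem for suprema over neural networks with almost linearly many lags of a Gaussian time series, with applications to change-point analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider logistic networks with a fixed number of hidden neurons and weights of bounded Euclidean norm. They are evaluated on $n$ overlapping windows of $p$ lags of a stationary Gaussian series with bounded spectral density, whose dependence decays exponentially on the scale $p$. For a fixed nondegenerate series and $n^\varepsilon\le p\le n$, the uniform central limit theorem fails: no coupling brings the empirical process uniformly close to the corresponding Gaussian process. Nevertheless, the suprema of the two processes, over any set of networks and after adding any bounded deterministic drift, are asymptotically equal in Wasserstein distance whenever $p\le n\exp(-(\log\log n)^3)$. This conclusion fails if $n/p=o(\log n)$. As an application we obtain a slightly randomized change-point test with exact asymptotic level and determine its local power.

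**Keywords:** Gaussian approximation, neural network, growing number of lags, change-point test, local alternatives

**AMS Subject Classification 2020:** 60F17, 60G15, 62M10, 62M45

## 1 Introduction

Critical values and local power of a test that maximizes over a class of functions are usually found in two steps. One proves a uniform central limit theorem, and then passes to the supremum by continuity. We show that, for neural networks reading a long stretch of a Gaussian series, the first step is impossible while the conclusion of the second remains true.

Let $\psi(y)=(1+e^{-y})^{-1}$ and consider the network

$$f(\mathbf x,\theta)=\nu_0+\sum_{h=1}^H\nu_h\psi(\langle\boldsymbol\alpha_h,\mathbf x\rangle+\beta_h),\qquad \mathbf x\in\mathbb R^p,\tag{1.1}$$

with input $\mathbb X_{t-1}=(X_{t-1},\dots,X_{t-p})$. For fixed $p$, a compact parameter set and $\beta$-mixing data, Kirch and Tadjuidje Kamgaing [10] prove a uniform central limit theorem for the sums of $f(\mathbb X_{t-1},\theta)$. They deduce that residual-based change-point tests have power one under a condition on the fitted parameter, and remark that the rates in this condition are hard to quantify. Later tests include those of Mohr and Neumeyer [12], with a fixed number of covariates, and of Bastian, Kutta and Langer [2], who train a network on a separate part of the sample.

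A network can respond to dependence of long or unknown range only if $p$ grows with $n$. The sample then contains only about $n/p$ independent blocks, and for $p\gg\sqrt n$ there are fewer blocks than weights. General Gaussian approximations for suprema [6, 8, 18] do not reach this regime. For example, the basic bound of [8] needs the fifth power of the logarithm of the number of coordinates to be small compared with the sample size. With $n/p$ blocks and a net of $e^{cp}$ networks, this requires $p=o(n^{1/6})$.

Risk bounds for large models fitted to one trajectory [15, 19] do not give distributions. The closest earlier work is by Cherapanamjeri and Nelson [5]. They prove uniform concentration of Lipschitz functions of Gaussian randomized Hadamard transforms with polylogarithmically many blocks. This bounds the size of a related supremum, but does not identify its law.

We identify the law, for Gaussian series and up to $p=n^{1-o(1)}$. As in [5], we expose the Fourier coefficients of the weights in decreasing order, which arranges the networks in a tree. We then compare smoothed maxima by interpolation, following Chatterjee [4], Nourdin, Peccati and Viens [14] and Koike [11]. A single smoothing parameter would lose a power of $p$. We therefore use one for each level of the tree, by a recursion known from spin glasses (Guerra [9]).

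Two new ingredients make this work. The first is an integration by parts which leaves the frequencies already exposed untouched. The second is a uniform law of large numbers for the periodograms of the outputs of all neurons. Its proof combines Talagrand's transport inequality [17] with an information count for each scale, in the spirit of [1]. Both ingredients use that disjoint frequency bands are independent. We do not treat non-Gaussian inputs, except for the residuals of neural autoregressions with Gaussian errors.

Section 2 contains the limit theorems, Section 3 the change-point test and Section 4 the proofs.

## 2 Central limit theorem for suprema

We write $|\cdot|$ for the Euclidean norm. The numbers $H$, $R$ and $K$ below are fixed, while $p$ and the series may depend on $n$.

**C. 1.** The parameter set $\Theta_p$ consists of all $\theta$ with $|\nu_h|\le R$, $|\boldsymbol\alpha_h|\le R$ and $\beta_h\in\mathbb R$.

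Neither sparsity nor decay of the input weights is required.

**C. 2.** $X_t=\mu+\sum_{j\ge0}\kappa_je_{t-j}$ with independent standard normal $e_t$, where

$$\sup_\omega|\hat\kappa(\omega)|\le K,\qquad|\kappa_j|\le n^K\exp\big(-j/(Kp)\big),\qquad \hat\kappa(\omega)=\sum_j\kappa_je^{-\mathrm ij\omega}.$$

This covers fixed causal Gaussian ARMA processes. It also covers Gaussian autoregressions of growing order $p$ with bounded innovation variance, if the absolute values of their coefficients sum to at most a constant below one.

**C. 3.** $1\le p\le n\exp(-(\log\log n)^3)$. The set $\mathcal V$ consists of at most $n^K$ step functions $v:[0,1]\to[-1,1]$, each with at most $(n/p)^{1/4}$ jumps.

These time weights include those of partial sums, CUSUMs and moving sums. Put $v_t=n\int_{(t-1)/n}^{t/n}v$ and

$$\mathbb G_n(v,\theta)=\frac1{\sqrt{np}}\sum_{t=1}^nv_t\big(f(\mathbb X_{t-1},\theta)-\mathbb Ef(\mathbb X_0,\theta)\big).$$

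The factor $\sqrt p$ appears because a neuron can have long-run variance of order $p$. Let $G_n$ be the centered Gaussian process, continuous in $\theta$, with

$$\mathbb EG_n(v,\theta)G_n(v',\theta')=\Big(\int_0^1vv'\Big)\,\frac1p\sum_{t\in\mathbb Z}\operatorname{Cov}\big(f(\mathbb X_0,\theta),f(\mathbb X_t,\theta')\big).\tag{2.1}$$

The Wasserstein distance $d_W(U,V)$ is the supremum of $|\mathbb Eg(U)-\mathbb Eg(V)|$ over all 1-Lipschitz $g$. The constants $c,C>0$ depend only on $H,R,K$ unless stated otherwise, and $n$ is taken large.

**Theorem 2.1.** *Assume C.1–C.3. For every nonempty $\mathcal T\subset\mathcal V\times\Theta_p$ and every bounded function $m$ on $\mathcal T$,*

$$d_W\Big(\sup_{\mathcal T}(\mathbb G_n+m),\ \sup_{\mathcal T}(G_n+m)\Big)\le\delta_n:=C(\log n)^3\exp\Big(-c\sqrt{\log(n/p)}\Big).\tag{2.2}$$

*Furthermore,*

$$\mathbb E\sup_{\mathcal V\times\Theta_p}|\mathbb G_n|+\mathbb E\sup_{\mathcal V\times\Theta_p}|G_n|\le C(\log n)^3.\tag{2.3}$$

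By C.3, $\delta_n$ tends to zero faster than every power of $1/\log n$. The bound does not depend on $\mathcal T$ or $m$. Choosing $m$ constant on several parts of $\mathcal T$ gives access to the joint law of several suprema, and other choices give local power.

For fixed $p$ and compact parameter sets, the uniform central limit theorem of [10] amounts to a coupling with $\sup_\theta|\mathbb G_n(1,\theta)-G_n(1,\theta)|\to0$ in probability. The next theorem shows that (2.2) cannot come from such a coupling. It also shows that the range of $p$ in C.3 is optimal up to a factor $n^{o(1)}$.

**Theorem 2.2.** *Assume C.1 and C.2, with a fixed, exponentially decaying $\kappa\ne0$. Let $n^\varepsilon\le p\le n$ for some $\varepsilon>0$.*

*a) There is $c_0>0$, depending also on $\kappa$ and $\varepsilon$, such that for every sequence of couplings*

$$P\Big(\sup_{\theta\in\Theta_p}|\mathbb G_n(1,\theta)-G_n(1,\theta)|\ge c_0\sqrt{\log n}\Big)\to1 .$$

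*b) If $n/p=o(\log n)$, then $d_W\big(\sup_\theta\mathbb G_n(1,\theta),\sup_\theta G_n(1,\theta)\big)\to\infty$.*

## 3 Change-point tests with many lags

We observe $Z_t=X_t1_{\{t\le k^*\}}+Y_t1_{\{t>k^*\}}$ for $1-p\le t<n$, and test $H_0:Y=X$.

**A. 1.** $k^*=\lfloor\lambda n\rfloor$ with a fixed $0<\lambda<1$.

**A. 2.** Both $X$ and $Y_t=\mu'+\sum_j\kappa_j'e_{t-j}$ satisfy C.2, and $p$ is as in C.3.

The size of the change is described by

$$D_n(\theta)=\mathbb Ef(\mathbb X_0,\theta)-\mathbb Ef(\mathbb Y_0,\theta),\qquad d_n=\sup_\omega|\hat\kappa(\omega)-\hat\kappa'(\omega)|+\sqrt p\,|\mu-\mu'| .$$

To avoid estimating (2.1), we compare the CUSUM statistic with replicates computed from orthogonal time weights. This is related to the orthogonal samples of Subba Rao [16].

Fix a power of two $B$ and a Hadamard matrix of order $B$ whose first row consists of ones. Let $J=\lfloor(n/p)^{1/5}\rfloor$. Divide $[0,1]$ into $J$ equal cells, and each cell into $B$ equal parts. Let $\epsilon_i$ be the step function which runs through the $i$-th row of the matrix in every cell. For $s\in\{1/J,\dots,1\}$ set $v_{i,s}(x)=\epsilon_i(x)(1_{\{x\le s\}}-s)$. Then

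$$\int v_{i,s}=0,\qquad\int v_{i,s}v_{i',s'}=1_{\{i=i'\}}(\min(s,s')-ss').\tag{3.1}$$

With independent standard normal $U_1,\dots,U_B$, independent of the data, define

$$T_i=\max_s\sup_{\theta\in\Theta_p}\frac1{\sqrt{np}}\sum_{t=1}^n(v_{i,s})_t\,f(\mathbb Z_{t-1},\theta)+\frac{U_i}{\log n}.$$

Thus $T_1$ is the CUSUM statistic maximized over all networks. The vanishing random term breaks near ties. We include it because we do not prove an anti-concentration inequality for the Gaussian supremum. For $\alpha\in(0,1)$ with $\alpha B$ an integer, the test rejects if $T_1$ is among the $\alpha B$ largest of $T_1,\dots,T_B$.

The corresponding Gaussian variables are

$$T_i^*=\max_s\sup_{\theta\in\Theta_p}\Big[G_n(v_{i,s},\theta)+1_{\{i=1\}}\sqrt{n/p}\,\big(\min(s,\lambda)-s\lambda\big)D_n(\theta)\Big]+\frac{U_i}{\log n}.$$

They are independent by (2.1) and (3.1).

**Theorem 3.1.** *Assume C.1, A.1 and A.2.*

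*a) Under $H_0$ the rejection probability tends to $\alpha$.*

*b) If $d_n\le(p/n)^{1/3}$, the rejection probability differs by $o(1)$ from the probability that $T_1^*$ is among the $\alpha B$ largest of $T_1^*,\dots,T_B^*$.*

*c) If $\sqrt{n/p}\,\sup_\theta|D_n(\theta)|/(\log n)^3\to\infty$, the rejection probability tends to one.*

The condition in c) involves only the two laws and no estimator. Part b) includes changes with $d_n$ of order $\sqrt{p/n}$ up to logarithmic factors. The test also applies to the nonlinear model of [10].

**Corollary 3.2.** *Let $Z_t=f((Z_{t-1},\dots,Z_{t-p_0}),\theta_0)+\sigma e_t$ be a stationary neural autoregression with fixed $p_0,\theta_0$ and $\sigma>0$, and standard normal $e_t$ independent of the past. Let $\hat\theta_n-\theta_0=O_P(n^{-1/2})$. If $p\ge(\log n)^3$ is as in C.3, the test applied to the estimated residuals has asymptotic level $\alpha$.*

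## 4 Proofs

Functions and products of vectors are taken coordinatewise. We put $\psi_\sigma(y)=\mathbb E\psi(y+\sigma e_0)$. The *Gaussian counterpart* of a centered process is the centered Gaussian process with the same covariance.

We use Gaussian concentration and the inequalities of Poincaré, Dudley and Anderson [3], together with three further facts. Let $\xi$ be a standard Gaussian vector and $\mathcal P_\rho g(x)=\mathbb Eg(\rho x+\sqrt{1-\rho^2}\,\xi)$.

- **(G1)** For smooth Lipschitz $g$ and $\varphi$, $\operatorname{Cov}(g(\xi),\varphi(\xi))=\int_0^1\mathbb E\langle(\mathcal P_\rho\nabla g)(\xi),\nabla\varphi(\xi)\rangle\,d\rho$; see [14].
- **(G2)** $\mathbb E|\mathcal P_{1/\sqrt3}\,g(\xi)|^4\le(\mathbb E|g(\xi)|^2)^2$ [13]. This includes complex $g$, since $|\mathcal P_\rho g|\le\mathcal P_\rho|g|$.
- **(G3)** If the law of $\zeta$ has relative entropy $D$ with respect to that of $\xi$, there is a map $\Pi$ with $\Pi(\zeta)\sim\xi$ and $\mathbb E|\zeta-\Pi(\zeta)|^2\le2D$ [17]. One can take the successive conditional quantile transforms, which depend measurably on the law of $\zeta$.

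*Rounding.* For $g\in\{\psi,\psi'\}$ we have

$$|g(y+\beta)-g(y'+\beta')|\le C|y-y'|+C(1+y^2)|\arctan\beta-\arctan\beta'|.$$

Use $\arctan\beta_h$ as a parameter in place of $\beta_h$. The case $g=\psi$ shows that the sums below are Lipschitz in the parameters, with a constant of mean at most $n^C$. The case $g=\psi'$ and the Poincaré inequality bound the standard deviations of their increments, including the long-run ones, by $n^C$ times the distance of the parameters. The parameter sets have $\eta$-nets of size $(n/\eta)^{Cn}$.

Fix a large integer $C_0$. By these bounds and Dudley's inequality, moving all parameters by $O(n^{-C_0})$ changes our empirical and Gaussian processes by $O(1/n)$ in expected supremum norm. The same holds if a tail of $\ell_1$-norm at most $n^{-C_0}$ is removed from $\kappa$. If several indices are rounded to the same point, that point receives the supremum of their drifts.

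*The cyclic model.* The auxiliary lemmas concern $k$ independent standard Gaussian vectors $\xi=(\xi_1,\dots,\xi_k)$ on $\mathbb Z_N$, where $k,N\le n$. For a real filter $b$ on $\mathbb Z_N$, let $\hat b(j)=\sum_tb_te^{-2\pi\mathrm ijt/N}$, and let $C_b$ be cyclic convolution with $b$ in each block. Then

$$\|C_b\|=\max_j|\hat b(j)|,\qquad\sum_j|\hat b(j)|^2=N|b|^2.$$

For $S=-S\subset\mathbb Z_N$, let $P_S$ be the orthogonal projection on the frequencies in $S$, and let $b^S$ be the filter with transform $\hat b1_S$.

Fix a mask $\chi\in\{0,1\}^{\mathbb Z_N}$ and a set of at most $n^K$ weights of the form $v=(v_r\chi)_{r\le k}$ with $|v_r|\le1$. An index $\vartheta=(v,\nu,\beta,\mathbf b)$ has $|\nu_h|\le R$ and $\mathbf b=(b_1,\dots,b_H)$ with $\sum_h|b_h|^2\le\Lambda^2$. Except in Lemma 4.2, $\Lambda$ is a constant. Put

$$F_\vartheta=\frac1{N\sqrt k}\sum_{h=1}^H\nu_h\big\langle v,\ \psi(C_{b_h}\xi+\beta_h)-\psi_{|b_h|}(\beta_h)\big\rangle ,$$

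and let $G$ be the Gaussian counterpart of $F$.

*The tree.* Round $\nu_h$, $\arctan\beta_h$ and the real and imaginary parts of $\hat b_h(j)$ towards zero to multiples of $n^{-C_0}$. The *label* $(v,\nu,\beta,|b_1|,\dots,|b_H|)$ then has at most $n^C$ values. Let

$$S_l=\{j:|\hat{\mathbf b}(j)|>2^{-l}\Lambda\sqrt N\},\qquad l=0,\dots,L,$$

where $L\le C\log n$ is so large that $\mathbf b^{S_L}=\mathbf b$ for all rounded filters. Note that $S_0=\emptyset$ and $\#S_l\le4^l$.

The ancestor of $\vartheta$ at level $l$ consists of its label and $\mathbf b^{S_l}$. It determines the earlier ancestors. Adding a root at level $-1$, we obtain a tree whose leaves are the indices. It satisfies

$$\log\#\{\text{nodes at level }l\}\le C4^l\log n,\qquad \|C_{b_h^S}\|\le2^{-l}\Lambda\sqrt N\quad\text{if }S\cap S_l=\emptyset.\tag{4.1}$$

The first lemma is essentially the argument of [5].

**Lemma 4.1.** $\mathbb E\sup_\vartheta|F_\vartheta|+\mathbb E\sup_\vartheta|G_\vartheta|\le C(\log n)^{3/2}$.

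**Proof.** For the ancestor $\tau$ of $\vartheta$ at level $l\ge0$, put $F_\tau=\mathbb E[F_\vartheta\mid P_{S_l}\xi]$. This replaces $\psi(C_{b_h}\xi+\beta_h)$ by $\psi_\sigma(C_{b_h^{S_l}}\xi+\beta_h)$, where $\sigma^2=|b_h|^2-|b_h^{S_l}|^2$. Hence $F_\tau$ depends only on $\tau$, and it vanishes at level $0$.

Let $\tau'$ be a child of $\tau$. Given $P_{S_l}\xi$, the increment $F_{\tau'}-F_\tau$ is centered. By (4.1) and $|v|\le\sqrt{Nk}$, it is $C2^{-l}$-Lipschitz in the remaining coordinates. So the increment and its Gaussian counterpart are sub-Gaussian with constant $C2^{-l}$. By (4.1), each of the $L$ levels contributes at most $C\sqrt{\log n}$ to the expected supremum. ■

For $x,x'\in\mathbb C^{\mathbb Z_N}$ define the cross-periodogram $I(x,x')(j)=N^{-2}\hat x(j)\overline{\hat x'(j)}$. By Parseval's identity,

$$\|I(x,x')\|_1\le|x||x'|/N.\tag{4.2}$$

If $y,y'$ are jointly stationary on $\mathbb Z_N$, then $\mathbb E\hat y(j)\overline{\hat y'(j')}=0$ for $j\ne j'$. Therefore, for deterministic $x,x'$,

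$$\mathbb EI(xy,x'y')=I(x,x')*\mathbb EI(y,y'),\tag{4.3}$$

where $*$ denotes convolution on $\mathbb Z_N$.

**Lemma 4.2.** *Let $I_r(b,b')=I\big(\chi\exp(\mathrm iC_b\xi_r),\chi\exp(\mathrm iC_{b'}\xi_r)\big)$. Let $1\le\Lambda\le n$, and let $\mathcal A\subset[-1,1]^k$ have at most $n^{2K}$ elements. Then*

$$\mathbb E\sup_{a\in\mathcal A,\ |b|^2+|b'|^2\le\Lambda^2}\Big\|\frac1k\sum_{r=1}^ka_r\big(I_r(b,b')-\mathbb EI_r(b,b')\big)\Big\|_1\le\frac{Ce^{2\Lambda^2}\log n}{\sqrt k}.$$

**Proof.** Round the filters and form the tree for $\mathbf b=(b,b')$ with label $a$. From now on $(a,b,b')$ is the first leaf at which the maximum is attained, so it is a function of $\xi$. Let $\tau_l$ be its ancestors, with $\tau_{L+1}=\tau_L$. Put

$$P_l=P_{S_l\setminus S_{l-1}},\qquad\mathcal G_{l-1}=\sigma(\tau_l,P_{S_{l-1}}\xi).$$

These $\sigma$-fields increase with $l$.

*Step 1: making the selected bands conditionally Gaussian.* Given $\tau_l=\tau$, the vector $\xi$ has density at most $1/P(\tau_l=\tau)$ with respect to the Gaussian law. Consider the relative entropy of the law of $P_l\xi$ given $\mathcal G_{l-1}$, with respect to the standard Gaussian law on the range of $P_l$. By the chain rule its mean is at most the Shannon entropy of $\tau_l$, hence at most $C4^l\log n$.

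By (G3) there is a $\mathcal G_l$-measurable vector $\zeta^l$ which, given $\mathcal G_{l-1}$, is standard Gaussian on the range of $P_l$, and which satisfies $\mathbb E|P_l\xi-\zeta^l|^2\le C4^l\log n$. The bands are orthogonal, so (4.1) gives

$$\mathbb E\Big|C_b\xi-\sum_{l=1}^LC_b\zeta^l\Big|^2\le\sum_{l=1}^L4^{1-l}\Lambda^2N\cdot C4^l\log n\le C\Lambda^2N(\log n)^2,$$

and likewise for $b'$. Define

$$x_r^l=\chi\exp\Big(\mathrm i\sum_{l'\le l}C_b\zeta_r^{l'}\Big),$$

define $x_r'^l$ in the same way from $b'$, and put $I_r^l=I(x_r^l,x_r'^l)$. By (4.2), replacing $I_r(b,b')$ by $I_r^L$ changes the expectation in the lemma by at most $C\Lambda k^{-1/2}\log n$.

*Step 2: telescoping.* Given $\mathcal G_{l-1}$, the blocks $\zeta^l_r$ are independent, identically distributed and stationary. The filters acting on them are $\mathcal G_{l-1}$-measurable. By (4.2) and (4.3),

$$\mathbb E[I_r^l\mid\mathcal G_{l-1}]=I_r^{l-1}*\mathsf s_l,\qquad\|\mathsf s_l\|_1\le1,$$

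where $\mathsf s_l$ is a function of $\mathbf b^{S_l\setminus S_{l-1}}$.

For any deterministic leaf, independence of the bands and (4.3) give $\mathbb EI_r(b,b')=I(\chi,\chi)*\mathsf s_1*\dots*\mathsf s_L$. The same formula therefore gives the centering term at the selected leaf. The remaining sum equals $\sum_lW_l*\mathsf s_{l+1}*\dots*\mathsf s_L$, where

$$W_l=\frac1k\sum_ra_r\big(I_r^l-I_r^{l-1}*\mathsf s_l\big).$$

It suffices to show that $\mathbb E\|W_l\|_1\le Ce^{2\Lambda^2}k^{-1/2}$.

*Step 3: a weighted second moment.* Let $Q_r^l=I(x_r^l,x_r^l)\ge0$ and $\sigma_l=|b^{S_l\setminus S_{l-1}}|$. For a centered linear form $y$ of variance $\sigma_l^2$ we have $e^{\mathrm iy}=e^{\sigma_l^2}\mathcal P_{1/\sqrt3}\,e^{\mathrm i\sqrt3y}$. Hence (G2) and (4.3) yield

$$\mathbb E[Q_r^l(j)^2\mid\mathcal G_{l-1}]\le e^{4\sigma_l^2}\,(Q_r^{l-1}*\mathsf t_l)(j)^2 .$$

Here $\mathsf t_l$ is the conditional expected periodogram of $\exp(\mathrm i\sqrt3\,C_b\zeta_r^l)$. It is a probability vector which does not depend on $r$.

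Put $g_0=I(\chi,\chi)+1/N$ and $g_l=g_{l-1}*\mathsf t_l$. Then $g_l$ is positive and $\mathcal G_{l-1}$-measurable, and $\|g_l\|_1\le2$. The Cauchy–Schwarz inequality gives

$$(Q*\mathsf t_l)^2\le g_l\cdot\big((Q^2/g_{l-1})*\mathsf t_l\big).$$

So $V_r^l=\sum_jQ_r^l(j)^2/g_l(j)$ satisfies $\mathbb E[V_r^l\mid\mathcal G_{l-1}]\le e^{4\sigma_l^2}V_r^{l-1}$. Thus $V_r^l\exp(-4\sum_{l'\le l}\sigma_{l'}^2)$ is a supermartingale starting at $V_r^0\le1$. Since $\sum_l\sigma_l^2\le\Lambda^2$, we obtain $\mathbb EV_r^l\le e^{4\Lambda^2}$. The same holds for the quantities $Q_r'^l$ and $V_r'^l$ built from $b'$.

Finally, $|I_r^l|^2\le(Q_r^l)^2+(Q_r'^l)^2$. Conditional independence, followed by Cauchy–Schwarz with the weights $g_l$ and their analogues for $b'$, gives

$$\mathbb E[\|W_l\|_1\mid\mathcal G_{l-1}]\le\frac1k\sum_j\Big(\sum_r\mathbb E[|I_r^l(j)|^2\mid\mathcal G_{l-1}]\Big)^{1/2}\le\frac Ck\Big(\sum_r\mathbb E[V_r^l+V_r'^l\mid\mathcal G_{l-1}]\Big)^{1/2}.$$

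Taking expectations completes the proof. ■

**Lemma 4.3.** *Let*

$$\mathcal S=\sup\frac1{Nk}\big|\langle vw,C_\gamma(v'w')\rangle-\mathbb E\langle vw,C_\gamma(v'w')\rangle\big| .$$

*The supremum is over all weights $v,v'$, all filters $\gamma$ with $\|C_\gamma\|\le1$, and all $w,w'$ of the form $\psi_\sigma'(C_b\xi+\beta)$ with $\sigma\ge0$, $\beta\in\mathbb R$ and $|b|\le\Lambda$. Then $\mathbb E\mathcal S\le C(\log n)e^{-c\sqrt{\log k}}$.*

**Proof.** Insert the representation

$$\psi'_\sigma(y+\beta)=\int e^{\mathrm izy}\,e^{\mathrm iz\beta-\sigma^2z^2/2}\frac{z}{2\sinh\pi z}\,dz$$

for $w$ and $w'$. The part of the double integral in which one frequency exceeds $c\sqrt{\log k}$ in absolute value contributes at most $Ce^{-c\sqrt{\log k}}$.

On the rest, Parseval's identity and $|\hat\gamma|\le1$ bound the contribution by a constant times the supremum in Lemma 4.2. There we take $a_r=v_rv_r'$, and the two filters have total squared norm at most $\frac18\log k$ if $c$ is small. This gives $Ck^{-1/4}\log n$. For bounded $k$ the claim is trivial. ■

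**Lemma 4.4.** *For every nonempty set of indices and every bounded drift $m$,*

$$d_W\big(\sup(F+m),\sup(G+m)\big)\le C(\log n)^2e^{-c\sqrt{\log k}}.$$

**Proof.** Round the indices and keep the subtree which they generate.

*Step 1: integration by parts.* Let $\tau'$ be a child of a node $\tau$ of level at least $0$, with frequency sets $S\subset S'$. Put $c_h=b_h^{S'\setminus S}$. Apply (G1) to $F_{\tau'}$ as a function of $P_{S'\setminus S}\xi$, with all other coordinates fixed. For smooth Lipschitz $\varphi$ this gives $\mathbb E[(F_{\tau'}-F_\tau)\varphi]=\mathbb E\langle u_{\tau'},\nabla\varphi\rangle$, where

$$u_{\tau'}=\frac1{N\sqrt k}\sum_h\nu_h\int_0^1C_{c_h}^\top\Big(v\,\psi'_{\sigma_h(\rho)}\big(C_{b_h^S+\rho c_h}\xi+\beta_h\big)\Big)\,d\rho$$

and $\sigma_h(\rho)^2=|b_h|^2-|b_h^S+\rho c_h|^2$.

Let $\mathbf u_\vartheta$ be the sum of these fields along the path to the leaf $\vartheta$. Then

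$$\mathbb E[F_\vartheta\varphi]=\mathbb E\langle\mathbf u_\vartheta,\nabla\varphi\rangle.\tag{4.4}$$

Put $\Gamma(\vartheta,\vartheta')=\langle\mathbf u_\vartheta,\nabla F_{\vartheta'}\rangle$ and $\bar\Gamma=\Gamma-\mathbb E\Gamma$. By (4.4), $\mathbb E\Gamma$ is the covariance matrix of $F$. We claim that all entries satisfy $|\bar\Gamma|\le C\mathcal S$, and that

$$|\bar\Gamma(\vartheta_1,\vartheta')-\bar\Gamma(\vartheta_2,\vartheta')|\le C4^{-l}\mathcal S\tag{4.5}$$

whenever $\vartheta_1,\vartheta_2,\vartheta'$ have a common ancestor at level $l$.

Let $l\ge0$. In $\mathbf u_{\vartheta_1}-\mathbf u_{\vartheta_2}$ only the fields of edges starting at levels $l'\ge l$ remain. They are orthogonal to the range of $P_{S_l}$, and $S_l$ is the same for all three leaves. We may therefore replace $\nabla F_{\vartheta'}$ by

$$(\mathrm{Id}-P_{S_l})\nabla F_{\vartheta'}=\frac1{N\sqrt k}\sum_h\nu_h'\,C_{c_h'}^\top\big(v'\psi'(C_{b_h'}\xi+\beta_h')\big),\qquad c_h'=b_h'-b_h'^{S_l}.$$

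For an edge starting at level $l'$, the operator $C_{c_h}C_{c'_{h'}}^\top$ is a convolution of norm at most $2^{-l-l'}\Lambda^2N$, by (4.1). The centered contribution of this edge is thus at most $C2^{-l-l'}\mathcal S$. Summing over $l'\ge l$ proves (4.5). The same computation with $S_0=\emptyset$ applies to any two leaves. It gives $|\bar\Gamma|\le C\mathcal S$, and hence also (4.5) for $l=-1$.

*Step 2: a nested smooth maximum.* Let $\Delta>0$. For a vector $x$ indexed by the leaves, put $\Phi_\vartheta(x)=x_\vartheta+m_\vartheta$. For a node $\tau$ of level $l<L$, define recursively

$$\Phi_\tau=\frac\Delta{4^l}\log\sum_{\tau'\text{ child of }\tau}\exp\Big(\frac{4^l}\Delta\Phi_{\tau'}\Big).$$

Let $\Phi$ be the function at the root. By (4.1),

$$0\le\Phi(x)-\max(x+m)\le C\Delta(\log n)^2.\tag{4.6}$$

Let $\pi_{\tau'}$ be the normalized terms of the sum defining $\Phi_\tau$. Then $\nabla\Phi_\tau=\sum\pi_{\tau'}\nabla\Phi_{\tau'}$ is a probability vector on the leaves below $\tau$, and

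$$\nabla^2\Phi_\tau=\sum_{\tau'}\pi_{\tau'}\nabla^2\Phi_{\tau'}+\frac{4^l}{2\Delta}\sum_{\tau',\tau''}\pi_{\tau'}\pi_{\tau''}(\nabla\Phi_{\tau'}-\nabla\Phi_{\tau''})^{\otimes2}.$$

By (4.5), the scalar product of the last term with $\bar\Gamma$ is at most $C\mathcal S/\Delta$ in absolute value. Induction over the levels yields

$$|\langle\nabla^2\Phi(x),\bar\Gamma\rangle|\le C\mathcal S(\log n)/\Delta\qquad\text{for all }x.\tag{4.7}$$

*Step 3: interpolation.* Every 1-Lipschitz function is within $\Delta$ of a smooth function $g$ with $|g'|\le1$ and $|g''|\le1/\Delta$. Take $G$ independent of $\xi$, and let $F^s=\sqrt sF+\sqrt{1-s}\,G$. By (4.4) and Gaussian integration by parts for $G$,

$$\frac d{ds}\mathbb Eg(\Phi(F^s))=\frac12\mathbb E\big\langle g''(\Phi)(\nabla\Phi)^{\otimes2}+g'(\Phi)\nabla^2\Phi,\ \bar\Gamma\big\rangle ,$$

with $\Phi$ and its derivatives evaluated at $F^s$. By (4.6), (4.7) and $|\bar\Gamma|\le C\mathcal S$, the distance in the lemma is at most

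$$C\Delta(\log n)^2+C(\log n)\,\mathbb E\mathcal S/\Delta+C/n .$$

Insert Lemma 4.3 and optimize over $\Delta$. ■

**Proof of Theorem 2.1.** The mean $\mu$ can be absorbed in the biases. By C.2 and the remark on rounding, we may delete the $\kappa_j$ with $j>p(\log n)^2$. The argument of the $h$-th neuron is then $\sum_{j=1}^qb_{h,j}e_{t-j}+\beta_h$, where $q=p+\lceil p(\log n)^2\rceil$ and $|b_h|\le R(K+1)$.

Let $M\ge2$ be an integer with $N=Mq\le p(n/p)^{1/8}$. Cut time into periods of length $N$, and let $k=\lfloor n/N\rfloor\ge\sqrt{n/p}$. Let $\bar v$ agree with $v$ on the complete periods on which $v$ is constant, and vanish elsewhere. By C.3,

$$\sup_\theta|\mathbb G_n(v-\bar v,\theta)|+\|v-\bar v\|_{L^2}\le C(p/n)^{1/8}.\tag{4.8}$$

In period $r$, let $A_r'(\theta)$ be the centered sum of the network outputs over the first $q$ times, and let $A_r(\theta)$ be the centered sum over the other times. Writing $\bar v_r$ for the value of $\bar v$ in that period, we have

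$$\mathbb G_n(\bar v,\theta)=\frac1{\sqrt{np}}\sum_r\bar v_rA_r(\theta)+\frac1{\sqrt{np}}\sum_r\bar v_rA_r'(\theta).\tag{4.9}$$

The variable $A_r$ uses only the innovations of period $r$, and at its times linear and cyclic convolution agree. So the first term is $N\sqrt k/\sqrt{np}$ times a process $F$ of the cyclic model. The $A_r'$ use disjoint stretches of $2q$ innovations. So the second term is $2q\sqrt k/\sqrt{np}$ times such a process on $\mathbb Z_{2q}$.

The Gaussian process splits in the same way. The sequence $(A_r,A_r')$ is stationary and 1-dependent. Let $(W,W')$ be jointly centered Gaussian, with covariance equal to $(Np)^{-1}\int vv'$ times the long-run covariance of this sequence. Then $W+W'$ is a version of $G_n$. Each of the sequences $(A_r)$ and $(A_r')$ is i.i.d. Hence, on the weights $\bar v$, the processes $W$ and $W'$ are the Gaussian counterparts of the two terms in (4.9).

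First take $M=2$. Lemma 4.1 bounds both expected suprema over the weights $\bar v$ by $C(\log n)^{5/2}$. For any $v$, the process $G_n(v,\cdot)$ has the law of $\|v\|_{L^2}G_n(1,\cdot)$. Applying this to the modification of the constant weight, we get $\mathbb E\sup|G_n(1,\cdot)|\le C(\log n)^{5/2}$. Gaussian concentration and a union bound over $\mathcal V$ now give, for every admissible $M$,

$$\mathbb E\sup_{v,\theta}|G_n(v-\bar v,\theta)|\le C(p/n)^{1/8}(\log n)^3.\tag{4.10}$$

Together with (4.8) this proves (2.3).

For general $M$, apply Lemma 4.4 to the first term of (4.9) and to $W$. Apply Lemma 4.1 to the second term and to $W'$. With (4.8) and (4.10), the left side of (2.2) is at most

$$C(\log n)^3\Big(M^{1/2}e^{-c\sqrt{\log(n/p)}}+M^{-1/2}+(p/n)^{1/8}\Big).$$

The choice $M=\lceil e^{c\sqrt{\log(n/p)}}\rceil$ is admissible by C.3 and gives (2.2). ■

**Proof of Theorem 2.2.** Here constants may depend on $\kappa$ and $\varepsilon$, and we take $\mu=0$. We show that for some $c_1>0$

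$$P\big(\sup_\theta|G_n(1,\theta)|\le c_1\sqrt{\log n}\big)\le e^{-n^3}.\tag{4.11}$$

This gives b), because $|\mathbb G_n|\le C\sqrt{n/p}$ and the class of networks is symmetric.

It also gives a). As a map between supremum norms, $\mathbb G_n(1,\cdot)$ is a $C\sqrt n$-Lipschitz function of at most $2n$ observations. With probability tending to one these lie in $[-n,n]$. Then $\mathbb G_n(1,\cdot)$ is within distance 1 of one of $e^{Cn\log n}$ deterministic functions. By Anderson's inequality and (4.11), the probability that $G_n(1,\cdot)$ is within $c_1\sqrt{\log n}$ of any of them tends to zero.

To prove (4.11), let $\gamma_t(a,a')=\mathbb E\langle a,\mathbb X_0\rangle\langle a',\mathbb X_t\rangle$, extended bilinearly to complex vectors. Fix an integer $r>8/\varepsilon$ and put $d=2r$. Consider the neurons $\psi(\langle a,\cdot\rangle+\beta)$ with $\gamma_0(a,a)=\sigma^2$, for a small fixed $\sigma>0$. By the Hermite expansion, their covariance (2.1) is

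$$\sum_{i\ge1}\frac{\psi_\sigma^{(i)}(\beta)^2}{i!}\ \frac1p\sum_t\gamma_t(a,a')^i .$$

Since $\psi_\sigma$ is bounded and not constant, we can choose $\beta$ with $\psi_\sigma^{(d)}(\beta)\ne0$. On these neurons, $G_n$ is then a fixed nonzero multiple of $U(a,\dots,a)$ plus an independent Gaussian process. Here $U$ is a Gaussian symmetric $d$-linear form with

$$\mathbb EU(a_1,\dots,a_d)U(a_1',\dots,a_d')=\frac1{d!\,p}\sum_t\sum_{\pi}\prod_{i=1}^d\gamma_t(a_i,a'_{\pi(i)}),\tag{4.12}$$

where $\pi$ runs over the permutations.

Choose a closed interval in $(0,\pi)$ on which $\hat\kappa$ does not vanish. Let $\Omega$ be a grid of spacing $p^{-1/2}$ in it. Take a smooth $\phi$ supported in $(0,1)$ with $\int\phi^2=1$, and put $a_\omega(j)=p^{-1/2}\phi(j/p)e^{\mathrm i\omega j}$. For every $A$ we have $|\hat a_\omega(x)|\le C_A\sqrt p\,(1+p|x-\omega|)^{-A}$, with distance taken modulo $2\pi$. The spectral representation therefore gives, for $\omega,\omega'\in\pm\Omega$ and uniformly in $t$,

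$$\gamma_t(a_\omega,a_{\omega'})=O(p^{-A})\ \text{ if }\omega'\ne-\omega,\qquad|\gamma_t(a_\omega,a_{-\omega})|\ge c\ \text{ if }|t|\le cp .$$

Terms with $|t|>2p$ are exponentially small in $|t|$.

For each subset $E=\{\omega_1,\dots,\omega_r\}$ of $\Omega$, consider the real variable

$$U_E=U(a_{\omega_1},a_{-\omega_1},\dots,a_{\omega_r},a_{-\omega_r}).$$

There are at least $n^4$ such variables. If $E\ne E'$, every product in (4.12) has a factor $O(p^{-A})$. If $E=E'$, the only exception is $\prod_i|\gamma_t(a_{\omega_i},a_{-\omega_i})|^2$. Taking $A$ large, we see that the covariance matrix of $(U_E)$ is at least $c$ times the identity.

By polarization, $U_E$ is a combination, with bounded sum of absolute coefficients, of values $U(a,\dots,a)$ at bounded real vectors in the span of the $a_{\pm\omega_i}$. On this span $c|a|^2\le\gamma_0(a,a)\le C|a|^2$. By homogeneity we may thus take $\gamma_0(a,a)=\sigma^2$, and then $|a|\le R$ if $\sigma$ is small. Two applications of Anderson's inequality bound the left side of (4.11) by

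$$P\big(|e_0|\le Cc_1\sqrt{\log n}\big)^{n^4}\le(1-1/n)^{n^4},$$

provided that $Cc_1\le1$. ■

**Proof of Theorem 3.1.** Only $p$ windows straddle the change. By (3.1), the sum in $T_i$ with weight $v=v_{i,s}$ equals, uniformly up to $O(\sqrt{p/n})$,

$$\mathbb G_n^X(v1_{[0,\lambda]},\theta)+\mathbb G_n^Y(v1_{(\lambda,1]},\theta)+\sqrt{n/p}\,D_n(\theta)\int_0^\lambda v ,\tag{4.13}$$

where the superscript indicates the series. The integral is $\min(s,\lambda)-s\lambda$ for $i=1$, and at most $1/J$ in absolute value for $i\ge2$. Together with (2.3) this proves c). Since a) is a special case of b), it remains to prove b).

Put $d=(p/n)^{1/3}$. As $|D_n|\le Cd$, the last term of (4.13) is $O((p/n)^{1/30})$ for $i\ge2$.

Next we replace $Y$ by $X$ in the second term. Let $X^u=X+u(Y-X)/d$ for $0\le u\le1$. This series satisfies C.2 with $K+1$ in place of $K$. Let $\varphi(u)=\mathbb G_n^{X^u}(v1_{(\lambda,1]},\theta)$. The series $\eta=(Y-X)/d$ has mean at most $p^{-1/2}$ in absolute value and transfer function bounded by one. Parseval's identity gives, uniformly in $u,v,\theta$,

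$$|\varphi''(u)|\le\frac C{\sqrt{np}}\Big(n+\sup_\omega\Big|\sum_{t=1-p}^{n-1}(\eta_t-\mathbb E\eta_t)e^{\mathrm it\omega}\Big|^2\Big)=O_P\big(\sqrt{n/p}\,\log n\big).$$

The last step uses a Gaussian union bound over $O(n)$ frequencies. Linear interpolation with $u=(p/n)^{1/4}\ge d$, combined with (2.3), yields

$$|\varphi(d)-\varphi(0)|\le\frac du|\varphi(u)-\varphi(0)|+du\sup|\varphi''|=O_P\big((p/n)^{1/12}(\log n)^3\big)$$

uniformly. Hence, up to $o_P(1/\log n)$, $T_i$ is given by the formula for $T_i^*$ with $\mathbb G_n^X$ in place of $G_n$.

Let $\bar U$ be the mean of the $U_i$. It is independent of $(U_i-\bar U)_i$. Condition on this vector and integrate out $\bar U$. The probability of $\{\max_i(T_i-x_i)\le0\}$ becomes, up to $o(1)$, the expectation of a bounded $C\sqrt B(\log n)$-Lipschitz function of a single supremum of the form in (2.2). Since $\delta_n\log n\to0$,

$$\sup_x\big|P(T_i\le x_i\text{ for all }i)-P(T_i^*\le x_i\text{ for all }i)\big|\to0 .$$

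The same follows for rectangles.

Now divide the real line into $Q$ intervals of equal probability under the common continuous law of $T_2^*,\dots,T_B^*$. The rejection region lies between two unions of products of these intervals. By independence, their difference has probability at most $B/Q$ under the law of $(T_i^*)$. Let first $n\to\infty$ and then $Q\to\infty$. ■

**Proof of Corollary 3.2.** The regression function is bounded and the errors are Gaussian. So the chain satisfies Doeblin's condition, is geometrically mixing and has all moments. By Taylor's formula, the residual equals

$$\sigma e_t-\langle\hat\theta_n-\theta_0,\mathbb Eg_t\rangle-\langle\hat\theta_n-\theta_0,g_t-\mathbb Eg_t\rangle+\rho_t,$$

where $g_t$ is the gradient of the network in the parameter at $\theta_0$, and $\sum_t\rho_t^2=O_P(1/n)$.

The term that is constant in $t$ does not change any $T_i$, because the biases range over $\mathbb R$. The $\rho_t$ change each $T_i$ by $O_P(n^{-1/2})$.

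Let $y_t$ be a coordinate of $g_t-\mathbb Eg_t$, set to zero outside the sample. The covariances and fourth cumulants of $g_t$ are summable, so

$$\sup_{|a|\le1}\sum_t\Big(\sum_{j=1}^pa_jy_{t-j}\Big)^2\le\sum_{|j|<p}\Big|\sum_ty_ty_{t+j}\Big|=O_P(n+p\sqrt n).$$

By Cauchy–Schwarz, the remaining term changes each $T_i$ by $O_P(p^{-1/2}+n^{-1/4})=o_P(1/\log n)$. The proof of Theorem 3.1, applied to the series $\sigma e_t$, allows errors of this size. ■
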